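# Asynchronous Multi-Coordination with a Vanishing Barrier Parameter for Block-Angular Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Zakeri proved that their asynchronous multi-coordination method minimizes a barrier function with a fixed parameter. We let the parameter $\tau_t$ decrease at every iteration, with no inner loop or accuracy test, and determine when the method solves the block-angular program itself. The programs are convex and continuously differentiable, with bounded blocks and a strictly feasible starting point. With the logarithmic barrier, $\tau_t\downarrow0$, and more blocks than processors, the method solves every such program if and only if $\sum_t\tau_t=\infty$. We also give a sufficient condition for general barriers and delayed subproblem solutions. For the logarithmic barrier, Lipschitz gradients and single-variable coordinators, we find the worst-case error of every schedule up to constant factors. For linear programs, a shrinking resource allocation and a sufficiently slow geometric schedule make the whole sequence converge R-linearly.

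## 1. Introduction

We study the block-angular problem BAP:

$$
\begin{array}{ll}
\min_x & c(x)\\
\text{subject to} & A_{[k]}x_{[k]}=b_{[k]},\quad 0\le x_{[k]}\le u_{[k]},\qquad k=1,\dots,K,\\
& D(x)\le d .
\end{array}
$$

The bounds $u_{[k]}$ are finite, so the block constraints define a product of polytopes $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_K$. The functions $c,D_1,\dots,D_J$ are convex and continuously differentiable on a neighborhood of $\mathcal B$. We write $c^*$ for the optimal value, $s(x)=d-D(x)$ for the slack vector, and $\mathcal B^\circ=\{x\in\mathcal B: s(x)>0\}$. A point $x^0\in\mathcal B^\circ$ is given.

The main theorem of Meyer and Zakeri [10, Theorem 2] concerns a single barrier problem. It gives no rate, and it does not say how quickly the barrier parameter may be reduced. Section 2 recalls their method. Section 3 extends the theorem to a decreasing parameter and shows that the resulting condition is necessary for logarithmic and inverse power barriers. Section 4 gives matching upper and lower error bounds for the logarithmic barrier. Section 5 treats linear programs, and Section 6 compares the results with other work.

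## 2. Review of Multi-Coordination Methods

A *barrier* is a convex, continuously differentiable function $\rho$ on the open positive orthant of $\mathbb R^J$ that is nonincreasing in each argument and tends to $+\infty$ at every boundary point. It equals $+\infty$ outside the open orthant. The main examples are

$$\rho_0(s)=-\sum_j\log s_j,\qquad \rho_p(s)=\frac1p\sum_j s_j^{-p}\quad(p>0).$$

Schultz and Meyer [12] approach the BAP through the barrier problems BP($\tau$):

$$\min_{x\in\mathcal B^\circ}\ f(x)=c(x)+\tau\rho(s(x)). \tag{2.1}$$

At an iterate $x$, the subproblem for block $k$ finds a minimizer $y_{[k]}$ of $\nabla f(x)_{[k]}\cdot y_{[k]}$ over a compact set $\mathcal R_k\subseteq\mathcal B_k$, the resource allocation. We use only one property of $\mathcal R=\prod_k\mathcal R_k$: for a constant $\alpha_0\in(0,1]$,

$$x+\alpha_0(z-x)\in\mathcal R\qquad\text{for all }z\in\mathcal B. \tag{2.2}$$

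The allocations of [10] have this property. They are intersections of $\mathcal B$ with boxes containing $x$, and for each fixed $z$ the admissible fraction of $z-x$ is bounded away from zero along every sequence in $\mathcal B$. Taking the least bound over the vertices of $\mathcal B$ gives (2.2).

### 2.1. Coordinators

A *single-variable* coordinator for block $k$ uses the direction $v$ that equals $y_{[k]}-x_{[k]}$ in block $k$ and is zero elsewhere. Let $Y$ have these directions as columns. A *group* coordinator for a set $\Gamma$ of blocks uses $v=Y\hat w$, where $\hat w$ solves

$$\min_w\ \nabla f(x)\cdot Yw+w'Hw\quad\text{subject to}\quad w_k=0\ (k\notin\Gamma),\quad x+Yw\in\mathcal B .$$

Here $H$ is symmetric positive definite with eigenvalues at most a constant $\beta$. Suppose $k\in\Gamma$ and $g_k=\nabla f(x)_{[k]}\cdot(x-y)_{[k]}>0$. Comparing $\hat w$ with the vector whose only nonzero entry is $w_k=\min\{1,g_k/(2\beta)\}$ gives

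$$-\nabla f(x)\cdot v\ \ge\ \min\{g_k/2,\ g_k^2/(4\beta)\}. \tag{2.3}$$

### 2.2. Stabilization

Fix $\gamma_1,\gamma_2\in(0,1)$. If $\nabla f(x)\cdot v\ge0$, the coordinator takes $\alpha=0$. Otherwise it takes the largest $\alpha\in\{1,\gamma_2,\gamma_2^2,\dots\}$ with

$$f(x+\alpha v)-f(x)\le\gamma_1\big[\alpha\nabla f(x)\cdot v-\|\alpha v\|^2\big]. \tag{2.4}$$

Such an $\alpha$ exists because $f$ is differentiable at $x$ and $\gamma_1<1$. Among the points offered by the coordinators, one with least $f$ becomes the next iterate.

For $P<K$ processors, Meyer and Zakeri split the blocks into $\lceil K/P\rceil$ batches and treat one batch per iteration in cyclic order. Every group lies within one batch. We call this the *cyclic scheme*. Their theorem states that, for fixed $\tau$, its limit points are KKT points of (2.1). They phrase it for essentially smooth $f$. We treat barriers as defined above, and not functions that stay finite on the boundary.

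## 3. Asynchronous Methods with a Decreasing Barrier Parameter

### 3.1. Description of the Method

Let $\tau_0\ge\tau_1\ge\dots>0$ have limit $\tau_\infty$, and put $f_t(x)=c(x)+\tau_t\rho(s(x))$. Iteration $t$ has three steps.

1. Solve the subproblems for $f_t$ at $x^t$ for some of the blocks.
2. Form one or more coordinator directions at $x^t$ from subproblem solutions, which may come from earlier iterations.
3. Apply (2.4) to $f_t$ along each direction, and let $x^{t+1}$ be the best point found.

An interval $I$ of iterations is a *sweep* if, for every block, a subproblem solution is computed during $I$ and is used by a coordinator during $I$. The sweep is *single-variable* if these coordinators can be chosen single-variable. In the cyclic scheme, any $\lceil K/P\rceil$ consecutive iterations form a sweep.

Norms without a subscript are Euclidean. Choose $M,R\ge1$ so that $M$ bounds $\|\nabla c\|$ and all $\|\nabla D_j\|$ on $\mathcal B$, and $R$ bounds the diameter of $\mathcal B$. Let $\omega$ be a common nondecreasing modulus of continuity of these gradients on $\mathcal B$. Let $\bar s$ be the largest value of any $s_j$ on $\mathcal B$. Adding a constant to $\rho$ does not affect the method, so we assume $\rho\ge0$ on $(0,\bar s+1]^J$.

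Define the *prices* and their *weight* by

$$\lambda(\tau,s)=-\tau\nabla\rho(s)\ge0,\qquad W(\tau,s)=1+\|\lambda(\tau,s)\|_1 .$$

We write $s^t,\lambda^t,W_t$ for the values at $(\tau_t,x^t)$, and

$$\nabla f^t=\nabla f_t(x^t)=\nabla c(x^t)+\sum_j\lambda_j^t\nabla D_j(x^t),\qquad G_t=\max_{z\in\mathcal B}\nabla f^t\cdot(x^t-z).$$

Thus $\|\nabla f^t\|\le MW_t$. The gradients at two points $x,x'$ with prices $\lambda,\lambda'$ differ in norm by at most

$$M\|\lambda'-\lambda\|_1+(1+\|\lambda\|_1)\,\omega(\|x'-x\|). \tag{3.1}$$

Put $\Delta^t=x^{t+1}-x^t$ and $a_t=f_t(x^t)-f_t(x^{t+1})$. By (2.4), all iterates lie in $\mathcal B^\circ$, and

$$\nabla f^t\cdot\Delta^t\le0,\qquad a_t\ge\gamma_1\big(-\nabla f^t\cdot\Delta^t+\|\Delta^t\|^2\big). \tag{3.2}$$

We measure progress by

$$\delta_t=f_t(x^t)-f_{t+1}(x^{t+1})=a_t+(\tau_t-\tau_{t+1})\rho(s^{t+1}),\qquad \delta_t'=a_t+\tau_t-\tau_{t+1},$$

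and write $\delta(I),\delta'(I)$ for their sums over $I$. Both are nonnegative, and $\sum_t\delta_t\le f_0(x^0)-c^*$.

The following notion replaces a Lipschitz constant for the barrier. Given $\eta\in(0,1)$, a number $m\in(0,\eta]$ is **safe for** $(\tau,\eta)$ if

$$\|s'-s\|_\infty\le\frac m{W(\tau,s)}\quad\Longrightarrow\quad s'>0\ \text{ and }\ \|\lambda(\tau,s')-\lambda(\tau,s)\|_1\le\eta W(\tau,s)$$

whenever $s=s(x)$, $x\in\mathcal B^\circ$ and $c(x)+\tau\rho(s)\le f_0(x^0)$. Any smaller positive number is then safe too. Finally, put $\psi(\theta)=4M\theta+\omega(\theta)$.

### 3.2. Lemmas

**Lemma 3.1.** *Let $\eta\in(0,1)$.*

1. *If $\tau_\infty>0$, some $m$ is safe for $(\tau_t,\eta)$ for all $t$.*
2. *If $\rho=\rho_p$ with $p\ge0$, then $m=\eta\min\{1,\tau\}^{1/(p+1)}/(2p+2)$ is safe for $(\tau,\eta)$.*

*Proof.* In the first case the relevant slack vectors are bounded and satisfy $\rho(s)\le(f_0(x^0)-c^*)/\tau_\infty$. They therefore lie in a compact subset of the open orthant, near which $\nabla\rho$ is uniformly continuous.

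In the second case $\lambda_j=\tau s_j^{-(p+1)}\le W$, so $s_j\ge\tau^{1/(p+1)}/W$. Hence $|s_j'-s_j|\le\eta s_j/(2p+2)$. By Bernoulli's inequality, each price changes by a factor between $1-\eta/2$ and $(1-\eta/2)^{-1}\le1+\eta$. ∎

The next lemma shows that prices change little unless progress is made. Its first half localizes the standard proof of cocoercivity [11, Theorem 2.1.5].

**Lemma 3.2.** *Suppose $m$ is safe for $(\tau_t,\eta)$ and $\xi_t=2\eta+\delta_t/(\gamma_1m)<1$. Then*

$$\|\lambda^{t+1}-\lambda^t\|_1\le\frac{\xi_tW_t}{1-\xi_t},\qquad W_{t+1}\le\frac{W_t}{1-\xi_t}.$$

*If $m\le\tau_t$, the same holds with $\delta'_t$ in place of $\delta_t$.*

*Proof.* Write $\tau=\tau_t$, $s=s^t$, $s'=s^{t+1}$, $\tilde\lambda=\lambda(\tau,s')$, $\tilde W=W(\tau,s')$ and $\ell=m/\tilde W\le1$. Since $f_t(x^{t+1})\le f_0(x^0)$, safety applies at $s'$. Integrating along a segment gives

$$\tau\rho(s'+z)\le\tau\rho(s')-\tilde\lambda\cdot z+\eta m\qquad(\|z\|_\infty\le\ell). \tag{3.3}$$

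Let $b=\tau\rho(s')-\tau\rho(s)+\lambda^t\cdot(s'-s)$. Convexity of $c$ and $D$ gives $-a_t\ge\nabla f^t\cdot\Delta^t+b$, so $b\le a_t/\gamma_1$ by (3.2). Convexity of $\rho$ gives $\tau\rho(s'+z)\ge\tau\rho(s)-\lambda^t\cdot(s'+z-s)$. With (3.3), this yields $(\tilde\lambda-\lambda^t)\cdot z\le b+\eta m$. Maximizing over $z$,

$$\|\tilde\lambda-\lambda^t\|_1\le\tilde W\big(\eta+a_t/(\gamma_1m)\big). \tag{3.4}$$

Now take $z=\ell\mathbf 1$ in (3.3). The left side is nonnegative, so $\|\tilde\lambda\|_1\le\tilde W(\eta+\tau\rho(s')/m)$. Since $\lambda^{t+1}=(\tau_{t+1}/\tau)\tilde\lambda$,

$$\|\lambda^{t+1}-\tilde\lambda\|_1\le\tilde W\big(\eta+(\tau-\tau_{t+1})\rho(s')/m\big). \tag{3.5}$$

If $m\le\tau$, the left side of (3.5) is also at most $\tilde W(\tau-\tau_{t+1})/m$. In either version, the left sides of (3.4) and (3.5) sum to at most $\xi_t\tilde W$. In particular $\tilde W\le W_t+\xi_t\tilde W$, and both claims follow. ∎

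**Lemma 3.3.** *Let $I$ consist of $n$ iterations starting at $r$, and let $0<\theta\le1/12$. Suppose $m$ is safe for $(\tau_t,\theta/n)$ for all $t\in I$, and $\delta(I)\le\gamma_1\theta m$. Then for $t\in I$,*

$$\|x^t-x^r\|\le\theta,\qquad W_t\le2W_r,\qquad\|\nabla f^t-\nabla f^r\|\le\psi(\theta)W_r .$$

*Proof.* By (3.2) and the Cauchy–Schwarz inequality, $\|x^t-x^r\|^2\le n\delta(I)/\gamma_1\le n\theta m\le\theta^2$.

In Lemma 3.2 we have $\sum_{t\in I}\xi_t\le3\theta\le1/4$, so $\prod_{t\in I}(1-\xi_t)\ge3/4$. Thus $W_t/(1-\xi_t)\le4W_r/3$ throughout $I$, and $\|\lambda^t-\lambda^r\|_1\le4\theta W_r$. Now apply (3.1). ∎

**Lemma 3.4.** *Suppose $m$ is safe for $(\tau_t,\eta)$, $\eta\le\theta$, and a coordinator at iteration $t$ has a direction $v\ne0$ with*

$$g:=-\nabla f^t\cdot v\ \ge\ \psi(\theta)W_t\|v\|/(1-\gamma_1).$$

*Then $a_t\ge\gamma_1g\min\{1,\ \gamma_2m/(MW_t\|v\|)\}$.*

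*Proof.* Let $\alpha\in(0,1]$ satisfy $\ell:=\alpha\|v\|\le m/(MW_t)$, so that $\ell\le\theta$. Between $x^t$ and $x^t+\alpha v$, each slack changes by at most $m/W_t$. By safety and (3.1), the gradient changes by at most $(M\theta+\omega(\theta))W_t$. Therefore

$$f_t(x^t+\alpha v)-f_t(x^t)+\gamma_1\ell^2\le-\alpha g+\ell\psi(\theta)W_t\le-\gamma_1\alpha g,$$

which is (2.4). So this coordinator accepts a stepsize of at least $\min\{1,\gamma_2m/(MW_t\|v\|)\}$. The point selected is at least as good as its point. ∎

**Lemma 3.5.** *For each $\zeta\in(0,1]$ there is $\theta\in(0,1/12]$ with the following property. Let $I$ be a sweep of any length $n$, starting at $r$, and let $m$ be safe for $(\tau_t,\theta/n)$ for all $t\in I$. If $G_r\ge\zeta W_r$, then $\delta(I)>\gamma_1\theta m$.*

*For $L$-Lipschitz gradients and single-variable sweeps, one may take $\theta=\kappa\zeta$, where $\kappa>0$ depends only on $K,M,R,L,\alpha_0,\gamma_1,\gamma_2$.*

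*Proof.* Put $\zeta_1=\alpha_0\zeta/(2K)$. Put $\zeta_2=\zeta_1$ for single-variable sweeps and $\zeta_2=\min\{\zeta_1/2,\zeta_1^2/(4\beta)\}$ in general. Choose $\theta>0$ with

$$6R\psi(\theta)\le(1-\gamma_1)\gamma_2\zeta_2. \tag{3.6}$$

This forces $\theta\le1/12$. It permits $\theta=\kappa\zeta$ in the Lipschitz, single-variable case.

Suppose $\delta(I)\le\gamma_1\theta m$, so that Lemma 3.3 applies. Write $W=W_r$ and $\psi=\psi(\theta)$. There are a block $k$ and a point $z\in\mathcal B$ such that the functions

$$g_t(y)=\nabla f^t_{[k]}\cdot(x^t-y)_{[k]}$$

satisfy $g_r(z)\ge\zeta W/K$. For $t\in I$ and $y_{[k]}\in\mathcal B_k$, Lemma 3.3 gives

$$|g_t(y)-g_r(y)|\le R\psi W+MW\theta\le2R\psi W .$$

Let $y_{[k]}$ be computed at $t'\in I$ and used at $t\in I$. By (2.2), $g_{t'}(y)\ge\alpha_0g_{t'}(z)$. Hence

$$g_t(y)\ge\alpha_0\zeta W/K-6R\psi W\ge\zeta_1W .$$

By (2.3) and $W\ge1$, the coordinator's direction satisfies $-\nabla f^t\cdot v\ge\zeta_2W$. Since $\|v\|\le R$ and $W_t\le2W$, inequality (3.6) lets us apply Lemma 3.4. It gives

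$$a_t\ge\gamma_1\gamma_2\zeta_2m/(2MR)>\gamma_1\theta m,$$

which contradicts $a_t\le\delta(I)$. ∎

The last sentence of Lemma 3.2 carries over. If $m\le\tau_t$ throughout $I$, then Lemmas 3.3 and 3.5 hold with $\delta'$ in place of $\delta$, by the same proofs.

**Lemma 3.6.** *Let $\sigma=\min_js_j^0$ and $C_1=\sigma/2+MR+\tau_0\rho(s^0-\tfrac\sigma2\mathbf 1)$. Then for all $t$,*

$$G_t\ge\nabla f^t\cdot(x^t-x^0)\ge\sigma W_t/2-C_1 .$$

*Proof.* For any $\hat s>0$, convexity of $\rho$ and $\rho(s^t)\ge0$ give

$$\lambda^t\cdot(\hat s-s^t)\ge-\tau_t\rho(\hat s). \tag{3.7}$$

Convexity of $D$ gives $\nabla f^t\cdot(x^t-x^0)\ge-MR+\lambda^t\cdot(s^0-s^t)$. Use (3.7) with $\hat s=s^0-\frac\sigma2\mathbf 1$. ∎

### 3.3. Convergence Theorem

**Theorem 1.** *Suppose that*

1. *the BAP satisfies the assumptions of Section 1, $\rho$ is a barrier, and (2.2) holds;*
2. *the iterations are partitioned into consecutive sweeps $I_i$ of lengths $n_i$;*
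3. *for each $\theta\in(0,1/12]$ there are numbers $m_i$, safe for $(\tau_t,\theta/n_i)$ for all $t\in I_i$, with $\sum_im_i=\infty$.*

*Then*

1. *if $\tau_\infty>0$, every limit point of $\{x^t\}$ solves BP($\tau_\infty$);*
2. *if $\tau_\infty=0$, then $c(x^t)\to c^*$, every limit point solves the BAP, and a subsequence of $(x^t,\lambda^t)$ converges to a KKT pair of the BAP.*

*Hypothesis 3 holds in each of the following cases:*

- *(a) $\tau_\infty>0$ and the $n_i$ are bounded;*
- *(b) $\rho=\rho_p$ and $\sum_i\tau(I_i)^{1/(p+1)}/n_i=\infty$, where $\tau(I_i)$ is the last parameter used in $I_i$.*

*Proof.* Cases (a) and (b) follow from Lemma 3.1.

Suppose $G_r/W_r$ were eventually bounded away from zero at the starting times $r$ of the sweeps. Then Lemma 3.5 and hypothesis 3 would give $\sum_t\delta_t=\infty$, which is impossible. So $G_t/W_t\to0$ along a subsequence. By Lemma 3.6, $W_t$ is bounded along this subsequence, and therefore $G_t\to0$ along it.

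For $z\in\mathcal B^\circ$, convexity gives $f_t(x^t)\le f_t(z)+G_t$. The sequence $f_t(x^t)$ is nonincreasing, so

$$\lim_tf_t(x^t)\le c(z)+\tau_\infty\rho(s(z)).$$

Also $f_t(x^t)\ge c(x^t)+\tau_\infty\rho(s^t)$. Hence $\{x^t\}$ is a minimizing sequence for $c+\tau_\infty\rho(s(\cdot))$ on $\mathcal B^\circ$.

If $\tau_\infty>0$, the values $\rho(s^t)$ are bounded. The limit points then lie in $\mathcal B^\circ$ and are minimizers.

If $\tau_\infty=0$, the infimum is $c^*$, because the open segment from $x^0$ to a solution lies in $\mathcal B^\circ$. The limit points are feasible and hence optimal. Thin the subsequence above so that $(x^t,\lambda^t)\to(\tilde x,\tilde\lambda)$. Since $G_t\to0$, the point $\tilde x$ minimizes $c+\tilde\lambda\cdot D$ over $\mathcal B$. By (3.7), $\tilde\lambda\cdot s(\tilde x)\le\tilde\lambda\cdot\hat s$ for every $\hat s>0$. Thus $\tilde\lambda\cdot s(\tilde x)=0$. ∎

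Case (a), with constant $\tau_t$ and the cyclic scheme, is the theorem of Meyer and Zakeri for barrier functions. Case (b) allows both $\tau_t\to0$ and unbounded delays. For sweeps of bounded length its condition cannot be weakened.

**Theorem 2.** *Suppose $\rho=\rho_p$ and $\sum_t\tau_t^{1/(p+1)}<\infty$. Then there is a linear BAP with two scalar blocks, and a point $x^0\in\mathcal B^\circ$, such that $\inf_tc(x^t)>c^*$ in every run in which no step moves both blocks.*

*Proof.* Take $\mathcal B=[0,1]^2$, $s(x)=x_1-x_2$, $c(x)=\Lambda(x_1-2x_2)$ and $x^0=(1/4,0)$, where $\Lambda>0$. The solution is $(1,1)$.

Consider a step that raises $x_1$ by $h>0$ from a point with slack $s$ and price $\lambda=\tau_ts^{-(p+1)}$. Descent requires $\lambda>\Lambda$, that is, $s<(\tau_t/\Lambda)^{1/(p+1)}$. By (2.4),

$$\gamma_1\lambda h\le\tau_t\big(\rho(s)-\rho(s+h)\big)\le\lambda s\log(1+h/s)\le\lambda\sqrt{sh}.$$

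Hence $h\le\gamma_1^{-2}(\tau_t/\Lambda)^{1/(p+1)}$. Choose $\Lambda$ so large that these bounds sum to at most $1/4$. Then $x_2^t<x_1^t\le1/2$ for all $t$, and $c(x^t)-c^*\ge\Lambda/2$. ∎

**Corollary.** *Let $K>P$, $\rho=\rho_p$ and $\tau_t\downarrow0$. The limit points of the cyclic scheme are optimal for every BAP with $K$ blocks and every $x^0\in\mathcal B^\circ$ if and only if*

$$\sum_t\tau_t^{1/(p+1)}=\infty .$$

*Proof.* For sweeps of a fixed length, monotonicity of $\tau_t$ makes this condition equivalent to case (b) of Theorem 1. For the converse, put the two blocks of Theorem 2 in different batches and let all other blocks be single points. ∎

## 4. Rates for the Logarithmic Barrier

In this section $\rho=\rho_0$ and $\tau_0\le1$. For $T\ge1$ define

$$S_T(\varepsilon)=\sum_{t<T,\ \tau_t\le\varepsilon}\tau_t,\qquad E_T=\inf\{\varepsilon\in(0,1]:\ \varepsilon S_T(\varepsilon)\ge1\},$$

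with $E_T=1$ if the set is empty. We show that $E_T$ is the order of the worst-case error after $T$ iterations.

Since $S_T(\varepsilon)\le T\varepsilon$, every schedule has $E_T\ge T^{-1/2}$. For $\tau_t=(t+1)^{-a}$, the order of $E_T$ is $T^{-\min\{a,1-a\}}$ when $0<a<1$, and $1/\log T$ when $a=1$.

### 4.1. Upper Bound

**Theorem 3.** *Suppose that*

1. *$\nabla c$ and all $\nabla D_j$ are $L$-Lipschitz on $\mathcal B$, and (2.2) holds;*
2. *any $n$ consecutive iterations form a single-variable sweep.*

*Then $c(x^T)-c^*\le CE_T$ for all $T\ge1$. The constant $C$ depends only on $n,K,J,M,R,L,\sigma,\bar s,\alpha_0,\gamma_1,\gamma_2$, and not on the schedule.*

*Proof.* The error never exceeds $MR$, so assume $E_T<1$. Fix $\varepsilon\in(E_T,1)$ and put $S=S_T(\varepsilon)\ge1/\varepsilon$. It suffices to bound the error by $C\varepsilon$. If $S<2n\varepsilon$, then $\varepsilon>1/(2n)$ and the bound is immediate. So assume $S\ge2n\varepsilon$.

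Let $z$ solve BP($2\varepsilon$), with prices $\lambda$, and let $x^*$ solve the BAP. The optimality condition at $z$ and convexity give

$$c(z)-c^*\le\lambda\cdot(s(z)-s(x^*))\le2J\varepsilon .$$

Let $F\ge0$ be the objective of BP($2\varepsilon$) minus its minimum, and let $r$ be the first iteration with $\tau_r\le\varepsilon$. For $t\ge r$ put

$$U_t=\tau_t+\frac{f_t(x^t)-f_t(z)}{1-\tau_t/(2\varepsilon)}=\tau_t+c(x^t)-c(z)+\frac{\tau_t}{2\varepsilon-\tau_t}F(x^t).$$

The first form shows that step $t$ lowers this quantity by at least $a_t$. The second shows that reducing the parameter lowers it by at least $\tau_t-\tau_{t+1}$. Thus

$$U_t-U_{t+1}\ge\delta'_t,\qquad c(x^t)-c(z)\le U_t\le C_0:=1+2(f_0(x^0)-c^*).$$

Note that $f_0(x^0)-c^*\le MR+\rho(s^0)$.

If $U_T\le2\varepsilon$, we are done. Otherwise $U_t>2\varepsilon$ for $r\le t\le T$, and then $G_t\ge f_t(x^t)-f_t(z)\ge U_t/4$. By Lemma 3.6,

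$$\sigma W_t/2\le G_t+C_1\le G_t(C_0+4C_1)/U_t .$$

So $G_t\ge\kappa_1U_tW_t$ for a constant $\kappa_1\in(0,1/C_0]$. Apply Lemma 3.5, with $\delta'$, to the sweep $[t,t+n)$. Use $\zeta=\kappa_1U_t$, $\theta=\kappa\zeta$ and $m=\theta\tau_{t+n-1}/(2n)$. For a constant $\kappa_2>0$ and $t+n\le T$, we obtain

$$U_t-U_{t+n}\ge\kappa_2U_t^2\tau_{t+n-1},\qquad\text{hence}\qquad\frac1{U_{t+n}}-\frac1{U_t}\ge\kappa_2\tau_{t+n-1}.$$

Sum over $t=r,r+n,\dots$. Each $\tau_{t+n-1}$ is at least the average of the next $n$ parameters, so

$$1/U_T\ge\kappa_2(S-n\varepsilon)/n\ge\kappa_2/(2n\varepsilon).$$

Therefore $c(x^T)-c^*\le(2J+2n/\kappa_2)\varepsilon$. ∎

### 4.2. Lemmas for the Lower Bound

Put $Q=6/\gamma_1$, and fix $\sigma\in(0,1)$ with

$$Q\sigma\big(31+\log(1/\sigma)\big)\le1/8 .$$

For $\varepsilon\in(0,1]$ consider the linear BAP

$$\min\ \frac{x_1-x_2}\sigma-\frac{\varepsilon x_2}4\quad\text{subject to}\quad x\in[0,1]^2,\quad x_2-x_1\le0,\quad x_2\le2, \tag{4.1}$$

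started at $x^0=(\sigma,0)$. Its solution is $(1,1)$. The constraint $x_2\le2$ is redundant, but its barrier term holds $x_2$ back while the parameter is large.

In this subsection write $s=x_1-x_2$, $\bar\varepsilon=\sigma\varepsilon$, $\tau=\sigma\tau_t$ and $\nu=\max\{\tau,\bar\varepsilon\}\le\sigma$. Up to a term independent of $x$, we have $\sigma f_t=e+\varphi_\tau(x_2)$, where

$$e=s-\tau-\tau\log(s/\tau)\ge0,\qquad\varphi_\tau(x_2)=-\bar\varepsilon x_2/4-\tau\log(1-x_2/2).$$

On $[0,1]$ we have $|\varphi_\tau'|\le\nu$ and $1/4\le\varphi_\nu'/\nu\le1$. Define

$$N=e+\sqrt{\tau e},\qquad V_\tau(x)=\varphi_\nu(x_2)/\nu+\min\{e/\nu,\ QN\}.$$

Then $V_\tau(x)\ge x_2/4$. Since $Q\nu\le1/8$,

$$e/\nu\le QN\quad\Longrightarrow\quad\sqrt{e/\tau}\le2Q\nu. \tag{4.2}$$

**Lemma 4.1.** *Consider a step that moves one block and satisfies (2.4). If $\tau>\bar\varepsilon$, it does not increase $V_\tau$. If $\tau\le\bar\varepsilon$, it increases $V_\tau$ by at most $24Q\bar\varepsilon\tau$.*

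*Proof.* Let $h$ be the length of the step, and let $\Delta$ denote changes during it. Let $\mu=|1-\tau/s|=|\partial e/\partial s|$ at its start. The first term of $V_\tau$ changes by at most $h$. From (2.4),

$$\Delta e+\Delta\varphi_\tau\le0,\qquad\Delta e\le\nu h,\qquad\Delta e\le-(\gamma_1\mu-2\nu)h .$$

Convexity of $e$ in $s$ gives $e\le(s-\tau)(1-\tau/s)=s\mu^2$. Distinguishing $s>2\tau$ from $s\le2\tau$, we find

$$\mu\ge\min\{1/2,\ \sqrt{e/(2\tau)}\}. \tag{4.3}$$

*Case 1: $QN<e/\nu$ at the start.* Then $\sqrt{e/\tau}>Q\nu$. By (4.3) and $\nu\le\gamma_1/8$, we have $\mu\ge4\nu/\gamma_1$. Thus $\Delta e\le-\gamma_1\mu h/2$. Since $N$ is concave in $e$, (4.3) gives

$$\Delta N\le\big(1+\tfrac12\sqrt{\tau/e}\big)\Delta e\le-\gamma_1h/6 .$$

Hence $\Delta V_\tau\le h+Q\Delta N\le0$.

*Case 2: $e/\nu\le QN$ at the start.* If $\tau>\bar\varepsilon$, then $\nu=\tau$ and $\Delta V_\tau\le(\Delta\varphi_\tau+\Delta e)/\tau\le0$.

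Otherwise $\nu=\bar\varepsilon$ and $\Delta V_\tau\le h+\Delta e/\nu\le2h$. Write the old and new slacks as $\tau(1+w)$ and $\tau(1+w')$. We have

$$e/\tau=w-\log(1+w)\ge\tfrac14\min\{w^2,|w|\},$$

so (4.2) gives $|w|\le4Q\nu$. Then $\Delta e\le\nu h$ yields

$$\tfrac14\min\{w'^2,|w'|\}\le4Q^2\nu^2+\nu(|w|+|w'|)\le8Q^2\nu^2+\nu|w'|.$$

If $|w'|>8Q\nu$, the left side is at least $2Q\nu|w'|$ and the right side is less than $(Q+1)\nu|w'|$. This is impossible, so $h\le12Q\bar\varepsilon\tau$. ∎

**Lemma 4.2.** *For fixed $x\in\mathcal B^\circ$ and $0<\tau'\le\tau\le\sigma$,*

$$V_{\tau'}(x)-V_\tau(x)\le Q\int_{\tau'}^\tau\big(4+\log(1/\xi)\big)\,d\xi .$$

*Proof.* The function $V_\tau(x)$ is locally Lipschitz in $\tau$. Its first term does not increase when $\tau$ decreases. Also

$$-\partial e/\partial\tau=\log(s/\tau)\le\min\{\log(1/\tau),\ \sqrt{2e/\tau}\},$$

because $s\le1$ and $\exp(w)-1-w\ge w^2/2$ for $w\ge0$. It follows that $-\partial N/\partial\tau\le\log(1/\tau)+1$ almost everywhere. Where $e/\nu$ attains the minimum in $V_\tau$, (4.2) gives

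$$-\partial(e/\nu)/\partial\tau\le\sqrt{2e/\tau}\,/\nu+e/\nu^2\le2\sqrt2\,Q+4Q^2\tau\le4Q .$$

Integrating these bounds proves the claim. ∎

### 4.3. Lower Bound

**Theorem 4.** *Suppose that the method is applied to (4.1), with any nonincreasing schedule having $\tau_0\le1$, and that no step moves both blocks. Then $c(x^T)-c^*\ge\varepsilon/8$ whenever $\varepsilon S_T(\varepsilon)\le1$. In particular, for $\varepsilon=E_T/2$,*

$$c(x^T)-c^*\ge E_T/16 .$$

*Proof.* Initially $x_2=0$ and $e\le\sigma$, so $V\le QN\le2Q\sigma$. By Lemma 4.1, the first $T$ steps add at most $24Q\sigma^2\varepsilon S_T(\varepsilon)\le24Q\sigma$. By Lemma 4.2, the parameter changes add at most $Q\sigma(5+\log(1/\sigma))$.

Hence $V\le1/8$ at time $T$, and so $x_2^T\le1/2$. Therefore $c(x^T)-c^*\ge\varepsilon(1-x_2^T)/4\ge\varepsilon/8$. ∎

The data of (4.1) are bounded in terms of $\gamma_1$ alone, so Theorem 3 holds with one constant over this family. The two theorems therefore match for every schedule and every $T$. The lower bound makes no use of how the directions are found. Solving the block subproblems more accurately cannot improve it.

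## 5. Linear Block-Angular Programs

By Theorem 2, no geometric schedule works for all linear programs. For a given linear program, a sufficiently slow one does work if the allocation shrinks with the parameter. We replace (2.2) by

$$\mathcal R^t=\{y\in\mathcal B:\ \|y-x^t\|_\infty\le\tau_t\}. \tag{5.1}$$

Only bounds change, so network subproblems remain network problems. Lemmas 3.1–3.4 and 3.6 do not use (2.2) and remain available. Let $\varrho$ be the square root of the number of variables.

We use Hoffman's bound [9] in the following form. For a linear program with an optimal solution, there is $h>0$ such that every feasible $x$ lies within distance $h(c(x)-c^*)$ of the solution set.

**Theorem 5.** *Suppose that*

1. *$c$ and $D$ are affine, $\rho=\rho_0$, and the allocation is (5.1);*
2. *all coordinators are single-variable and use solutions from the current iteration;*
3. *any $n$ consecutive iterations form a sweep;*
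4. *$\tau_t=\tau_0q^t$ with $\tau_0\le1$.*

*Then there is $q_0<1$, depending on the problem, $x^0,\tau_0,n,\gamma_1,\gamma_2$, such that for every $q\in[q_0,1)$ the iterates converge to a solution $x^\infty$ of the BAP, and*

$$\|x^t-x^\infty\|\le\varrho\tau_0q^t/(1-q).$$

*Proof.* Every direction at iteration $t$ has length at most $\varrho\tau_t$. So the iterates converge at the stated rate, and it remains to prove that the limit is optimal. Put $\chi_t=c(x^t)-c^*$ and

$$W^*=\frac{4C_1}\sigma,\qquad\zeta=\min\Big\{1,\frac\sigma{4R},\frac1{2hW^*}\Big\},\qquad\Lambda=\frac{4KMn\varrho}\zeta .$$

Call $t$ *good* if $\chi_t\le C_2\tau_t$ and $W_t\le C_2$. Choose $C_2\ge\max\{W^*,2J,\Lambda/h\}$ so large that every $t$ with $\tau_t\ge\min\{\tau_0,R/\Lambda\}$ is good. This can be done independently of $q$. Indeed, for those $t$ we have $\chi_t\le MR$, and $\tau_t\rho(s^t)\le f_0(x^0)-c^*$ bounds the slacks from below. It suffices to show that infinitely many iterations are good.

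*Step 1: a nearby descent point.* Suppose $r$ is not good, and write $\tau=\tau_r$ and $W=W_r$. We claim that some $z\in\mathcal B$ satisfies

$$\|z-x^r\|\le\Lambda\tau,\qquad\nabla f^r\cdot(x^r-z)\ge\zeta\Lambda\tau W. \tag{5.2}$$

If $W\ge W^*$, Lemma 3.6 gives $\nabla f^r\cdot(x^r-x^0)\ge\sigma W/4$. Move the fraction $\Lambda\tau/R<1$ of the way from $x^r$ to $x^0$.

If $W<W^*$, then $\chi_r>C_2\tau$. For a nearest solution $\bar x$,

$$\nabla f^r\cdot(x^r-\bar x)=\chi_r+\lambda^r\cdot(s(\bar x)-s^r)\ge\chi_r-J\tau\ge\chi_r/2 .$$

Move the fraction $\Lambda\tau/(h\chi_r)<1$ of the way to $\bar x$. In both cases (5.2) holds.

*Step 2: progress in the next sweep.* Here $\omega=0$. Define $\theta$ by

$$\psi(\theta)=4M\theta=(1-\gamma_1)\gamma_2\zeta/(16K\varrho).$$

Assume $q^n\ge1/2$. Then $m=\theta\tau/(4n)$ is safe for $(\tau_t,\theta/n)$ throughout $I=[r,r+n)$, and $m\le\tau_t$ there. Suppose $\delta'(I)\le\gamma_1\theta m$.

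Choose a block $k$ that contributes at least $\zeta\Lambda\tau W/K$ to (5.2), and let $t\in I$ be an iteration at which it is used. We have $\|x^t-x^r\|\le n\varrho\tau$, and so $\|x^t-z\|\le2\Lambda\tau$. By Lemma 3.3,

$$\nabla f^t_{[k]}\cdot(x^t-z)_{[k]}\ge\tau W\Big(\frac{\zeta\Lambda}K-2\Lambda\psi(\theta)-Mn\varrho\Big)\ge\frac{\zeta\Lambda\tau W}{2K}.$$

The point $x^t+(z-x^t)/(4\Lambda)$ lies in $\mathcal R^t$. So the direction $v$ for block $k$ has $-\nabla f^t\cdot v\ge\zeta\tau W/(8K)$ and $\|v\|\le\varrho\tau$. Lemma 3.4 gives $a_t\ge\gamma_1\gamma_2\zeta m/(16KM\varrho)>\gamma_1\theta m$, a contradiction.

Hence $\delta'(I)>2\kappa_3\tau$, where $\kappa_3=\gamma_1\theta^2/(8n)$. If also $1-q^n\le\kappa_3$, then

$$\sum_{t\in I}a_t\ge\kappa_3\tau_r. \tag{5.3}$$

*Step 3: good iterations recur.* Put $C_3=M\varrho nC_2$, and fix an integer $i$ with

$$i\kappa_3/2>C_2+J\log\big(1+C_3(i+1)\big).$$

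Choose $q_0<1$ with $q_0^{(i+1)n}\ge1/2$ and $1-q_0^n\le\kappa_3$.

Suppose $r$ is good but none of $r+n,\dots,r+in$ is. Since $s_j^r\ge\tau_r/C_2$, the bound on the step lengths gives $s_j^t\le s_j^r(1+C_3(i+1))$ for $r\le t\le r+(i+1)n$. On this range,

$$\hat\rho_t:=\rho(s^t)-\rho(s^r)+J\log\big(1+C_3(i+1)\big)\ge0 .$$

So $\chi_t+\tau_t\hat\rho_t$ is nonnegative there and falls by at least $a_t$ in iteration $t$. It starts at no more than $\tau_r\big(C_2+J\log(1+C_3(i+1))\big)$. By (5.3), it falls by at least $i\kappa_3\tau_r/2$. This contradicts the choice of $i$.

Thus every good iteration is followed by another. Iteration $0$ is good, so there are infinitely many. ∎

## 6. Comparison

Rates for cyclic and essentially cyclic block conditional gradient methods are proved in [1, 2] for a fixed objective with Lipschitz gradient. Zhao and Freund [16] analyze full conditional gradient steps on a fixed logarithmically homogeneous barrier. Sweep lengths with $\sum_i1/n_i=\infty$ appear in the relaxation methods of Tseng and Bertsekas [13].

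The closest method with a vanishing barrier is that of Dvurechensky, Shtern and Staudigl [5]. It finds a feasible $\varepsilon$-solution in $\tilde O(\varepsilon^{-2})$ iterations. It minimizes over the whole set at each step, and it reduces the parameter only after a gap test. It allows affine conic constraints and nonsmooth objectives, which we do not treat. The order $\varepsilon^{-2}$ is also classical in price-directive decomposition [7]. Theorem 3 attains this order with delayed block steps, nonlinear coupling constraints and no test, and Theorem 4 shows that no schedule improves it for the present method. To our knowledge, the exact threshold and the worst-case order for each schedule are new.

Single-loop penalty and augmented Lagrangian conditional gradient methods are analyzed in [14, 15]. Harsell and Woodstock [8] give a block-iterative penalty method for nonconvex objectives. These methods give sufficient conditions on the parameters and do not maintain feasibility. The nearest necessary and sufficient condition we know is Chizat's [3], for concave annealing schedules in Sinkhorn's algorithm for optimal transport.

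Linear minimization over shrinking neighborhoods, as in (5.1), was used by Garber and Hazan [6] to obtain linear rates. Hoffman's bound underlies other linearly convergent first-order methods for linear programming, such as [4]. Theorem 5 obtains a linear rate from strictly feasible single-block steps and a prescribed barrier schedule.

## 7. Conclusion

Asynchronous multi-coordination can solve the block-angular program in a single loop. For the cyclic scheme with $K>P$ and the barrier $\rho_p$, a schedule decreasing to zero works on all problems exactly when $\sum_t\tau_t^{1/(p+1)}$ diverges. For the logarithmic barrier, Lipschitz gradients and single-variable sweeps of bounded length, the worst-case error has order $E_T$, and $\tau_t=(t+1)^{-1/2}$ is optimal up to a constant. On a given linear program, shrinking allocations and a slow geometric schedule give linear convergence. We have not determined the best dependence of the constants on the number of blocks or on the sweep length.
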